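\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Geo}{\operatorname{Geo}}
\newcommand{\DLap}{\operatorname{DLap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ms}{\mathsf}

\begin{document}

\title{Balancing Utility, Pure Differential Privacy and Communication by Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pure $\epsilon$-differential privacy for $n$ users who send anonymous messages through a shuffler. For counting queries we give a protocol whose mean squared error is within a factor $1+\rho$ of that of the central discrete Laplace mechanism, for any fixed $\rho>0$. Each user sends at most $O(\sqrt{\log n}\,\log^{3/2}(\epsilon^{-1}\log n))$ short messages. The best previous bound was $O(\epsilon^{-1}\log n)$, in expectation. We also prove that $\Omega(\sqrt{\log n})$ bits are necessary even in expectation. For constant $\epsilon$, this determines the communication cost up to a power of $\log\log n$. For one-hot encoded data with $B$ categories, previous protocols with comparable accuracy sent a number of messages linear in $B$. We reach central accuracy with $\epsilon^{-1}(\log n)^{O(1)}$ expected messages when $B\le n^{1-\Omega(1)}$, and with $\epsilon^{-1}n^{o(1)}$ when $B=O(n)$.
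\end{abstract}

\section{Introduction}
Much statistical data is gathered from a crowd of patients, customers or survey respondents. The analyst wants to know how many participants have some property, or how many fall in each category. Each participant wants their own answer to stay hidden.

Differential privacy (DP) \cite{dmns} makes this wish precise. Its pure form requires that changing one person's data changes the probability of \emph{every} outcome by a factor of at most $e^\epsilon$. A trusted curator can answer a counting query under this condition with error $O(1/\epsilon)$. In the shuffle model the curator is replaced by a channel that only hides who sent which message.

Utility is measured by the distance between the report and the true answer. BUDS \cite{buds} set out to combine pure DP with accurate counts by shuffling one-hot encoded records. That goal can be met if users send several randomized messages each \cite{ggk,gkm}, so communication is a third quantity in the balance. This paper lowers it while keeping the accuracy of the curator.

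The contributions hold for $n^{-0.9}\le\epsilon\le1$. With $\lambda=\ln(\epsilon^{-1}\ln n)$, they are these:
\begin{itemize}
\item \emph{Digit Shuffling} (DS) is an $\epsilon$-DP counting protocol with nearly the central error and $O(\lambda^{3/2}\sqrt{\log n})$ messages per user in the worst case. It also sums real numbers with $O(\lambda^{1/2}\log^{3/2}n)$ messages (Theorems \ref{dsp} and \ref{dsu}).
\item \emph{Line Shuffling} (LS) is an $\epsilon$-DP protocol for the histogram of one-hot encoded data, with nearly the central error. It uses $\epsilon^{-1}(\log n)^{O(1)}$ expected messages for $B\le n^{1-\Omega(1)}$ categories, and $\epsilon^{-1}n^{o(1)}$ for $B=O(n)$ (Theorems \ref{lsp} and \ref{lsu}).
\item Every $\epsilon$-DP counting protocol with mean squared error $n^{1-\Omega(1)}$ needs $\Omega(\sqrt{\log n})$ bits per user in expectation (Theorem \ref{lb}).
\end{itemize}

Section \ref{rw} reviews earlier work and Section \ref{architecture} describes the two protocols. Privacy is proved in Section \ref{privacy}. Utility and its cost in communication are treated in Section \ref{utility}, and Section \ref{results} compares the bounds.

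\section{Related Work}\label{rw}
The shuffle model grew out of the Encode, Shuffle, Analyze framework \cite{prochlo} and was formalized in \cite{cheu,efm}. Amplification by shuffling \cite{efm,fmt} gives accurate protocols, but only with approximate $(\epsilon,\delta)$-DP. Under pure DP, a single message per user is no better than the local model \cite{bc}.

The main theorem of BUDS \cite{buds} asserts the budget $\epsilon=\ln[t/(n_1-1)^S]$ for permuting the columns of $t$ batches of $n_1$ rows with $S$ shufflers. This cannot be a DP guarantee in the usual sense. Permutations preserve the multiset of values in each column, so two databases that differ in one value have disjoint sets of outputs. We keep the goal of that theorem but do not use its statement.

Ghazi, Golowich, Kumar, Manurangsi, Pagh and Velingker \cite{ggk} gave the first accurate pure protocol for counting, with error $\tilde O(\epsilon^{-3/2})$ and $O(\epsilon^{-1}\log n)$ one-bit messages. They proved a worst-case lower bound of $\Omega(\sqrt{\log n})$ bits, which left a quadratic gap. Cheu and Yan \cite{cy} reached error $O(1/\epsilon)$, but with polynomially many messages. The best bounds known to us are those of Ghazi, Kumar and Manurangsi \cite{gkm}. They obtain nearly the central error for counting with $O(\epsilon^{-1}\log n)$ expected messages, and use $O(\epsilon^{-1}B\log n)$ for histograms. They ask three questions. Can the counting bound hold in the worst case? Is there a lower bound on expected communication? Can histograms with $B=O(n)$ be computed with polylogarithmic communication? In our range of $\epsilon$ we answer the first two, and the third for $B\le n^{1-\Omega(1)}$.

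Several ingredients are borrowed. Infinitely divisible noise and cancelling messages are used as in \cite{gkmp,gkmps}, and the rare silent user of LS comes from \cite{gkm}. Truncated discrete Gaussians with close generating functions appear in \cite{ggk}, where they show a limit of the lower bound method. Our digit encoder is a truncated form of the gadget sampler of Micciancio and Peikert \cite{mp}. Mixing in a uniform output to remove an additive privacy error is a known device; see \cite{lin}. Recovering a value of a polynomial from a random line is the standard smooth decoder of Reed--Muller codes; see \cite{yek}. Our lower bound adapts the generating function argument of \cite{ggk}, including its isolation of a single point by exponential weights. The new step there keeps all exponents negative, so that unbounded reports can be handled.

\section{Architecture}\label{architecture}
Each of $n$ users runs the same randomizer with private coins and submits a finite multiset of messages. After shuffling, the analyst's \emph{view} is the number of copies of each possible message. A protocol is $\epsilon$-DP if changing one input changes the probability of every view by a factor of at most $e^\epsilon$.

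Let $\Geo(a)$ have mass $(1-e^{-a})e^{-ag}$ at $g=0,1,\dots$. For every $k$, it is the law of a sum of $k$ i.i.d.\ negative binomial variables, which we call its \emph{$k$-shares}. The difference of two independent $\Geo(a)$ variables has the discrete Laplace law $\DLap(a)$. Its mass at $z\in\Z$ is proportional to $e^{-a|z|}$, and its variance is $V(a)=1/(2\sinh^2(a/2))\le2/a^2$.

Fix $\rho\in(0,1]$. Throughout, $n$ is sufficiently large, implied constants may depend on $\rho$, and
\[
n^{-0.9}\le\epsilon\le1,\qquad \gamma=\rho\epsilon/100,\qquad \epsilon_0=\epsilon-10\gamma,\qquad \theta=n^{-7}.
\]

\subsection{Collecting Counts with Digit Encoding}
Inputs lie in $\{0,\dots,\Delta\}$ with $1\le\Delta\le n$; counting is the case $\Delta=1$. The protocols of \cite{ggk,gkm} send numbers of size about $\epsilon^{-1}\log n$ in unary. DS sends numbers in a redundant binary form, randomized so that the digit totals reveal little beyond the sum. Put
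\begin{gather*}
K=\lceil240\rho^{-2}\ln(\Delta/\gamma)\rceil,\qquad R=\lceil10\Delta\epsilon_0^{-1}\ln n\rceil,\qquad r=\lceil\log_2(2KR+\Delta)\rceil,\\
\Lambda=\ln\frac{(K+1)r}{\gamma},\qquad T=2+3\sqrt{\frac{\ln n}{\Lambda}},\qquad M=\lceil\Lambda T+2\Lambda+1\rceil.
\end{gather*}
Then $K=O(\log n)$, $r=O(\lambda+\log\Delta)$, $4\le\Lambda=O(\lambda)$ and $M=O(\sqrt{\lambda\log n})$. Also
\begin{equation}\label{par}
4KR+\Delta+1\le n^2,\qquad e^T=n^{o(1)},\qquad (e^T/4)^M\ge n^9.
\end{equation}

For $b\in\{0,1\}$, let $G_b$ be the law on $\{j\in\Z:|j|\le M,\ j\equiv b \bmod 2\}$ with mass proportional to $e^{-j^2/(2\Lambda)}$. For an integer $|u|\le2^r$, define a random vector $\Enc(u)=(c_0,\dots,c_r)$ as follows. Set $c_0=u$. For $i=0,\dots,r-1$, draw the \emph{digit} $j_i$ from $G_{c_i\bmod2}$ and set $c_{i+1}=(c_i-j_i)/2$. Thus
\begin{equation}\label{carry}
2^{-i}u-c_i=\sum_{l<i}2^{l-i}j_l\in[-M,M].
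\end{equation}

\textbf{Example 1:} With $r=3$ and $u=1$, the digits $3,-3,1$ give $\Enc(1)=(1,-1,1,0)$. They represent $1$ as $3+2(-3)+4(1)+8(0)$.

Let $\xi$ be the difference of two independent $K$-shares of $\Geo(\epsilon_0/\Delta)$, replaced by $0$ if its absolute value exceeds $R$. A user with input $x$ forms the sum $c\in\Z^{r+1}$ of three independent vectors.
\begin{enumerate}
\item The \emph{data vector} has three branches.
\begin{enumerate}
\item With probability $1-2\theta$ it is $\Enc(x)$.
\item With probability $\theta$ it is $\Enc(u)$, for $u$ uniform in $\{-2KR,\dots,2KR+\Delta\}$.
\item With probability $\theta$ it is $\Enc(u)\pm Me_i$. Here $e_i$ is a unit vector, and $u\in\{0,\dots,\Delta\}$, $i\in\{1,\dots,r\}$ and the sign are uniform and independent.
\end{enumerate}
\item The \emph{noise vector} is $\Enc(\xi)$ with probability $(1+\rho/4)K/n$, in which case the user is called a \emph{helper}. Otherwise it is $\Enc(0)$.
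\item The \emph{coin vector} is $(0,\beta_1,\dots,\beta_r)$, with independent fair bits $\beta_i$.
\end{enumerate}
With $c_{r+1}=0$, the user sends $5M+c_i-2c_{i+1}$ copies of the message $i$, for $i=0,\dots,r$. The three vectors contribute at most $3M+1$, $M+1$ and $2$ to $|c_i-2c_{i+1}|$. So the number of copies lies in $[0,10M]$.

\subsection{Collecting One-Hot Data with Line Encoding}
Now each input is one of $B$ categories, and the analyst wants the sum of the one-hot vectors. LS spreads each category over a few random counters. The user can then protect the report by adding cancelling messages on a small random sample of the counters, rather than on all of them.

Choose positive integers $s,d,H$ with $H^{sd}\ge B$ and $P:=sH\ge5\ln n$. Their values are fixed in Theorem \ref{lsu}. Put
\[
m=(d+1)(2P)^{d+1},\qquad \alpha=\epsilon_0/2,\qquad \eta=\gamma/m^2,\qquad L=\Big\lceil\frac m\gamma\ln\frac{m}{\gamma\theta}\Big\rceil.
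\]
Let $\Gamma=\{0,\dots,H-1\}^s$, and identify the categories with distinct tuples $x=(x_1,\dots,x_d)\in\Gamma^d$. The letter $p$ ranges over the primes in $(P,2P]$. The set $\Sigma$ of \emph{counters} is the disjoint union of the sets $(\F_p^s)^d$. Let $\pi$ be the law on $\Sigma$ that picks a uniform prime and then a uniform point.

The messages are $(\sigma,+)$ and $(\sigma,-)$ for $\sigma\in\Sigma$. To \emph{send a vector} $z\in\Z^\Sigma$ is to send $|z_\sigma|$ copies of $(\sigma,\operatorname{sign}z_\sigma)$ for each $\sigma$. A \emph{pair on $\sigma$} consists of one $(\sigma,+)$ and one $(\sigma,-)$. A \emph{probe} consists of $m$ pairs on one counter drawn from $\pi$.

For $y\in\Gamma$ and $u\in\F_p^s$, define the integer vector $\ell_p(y,u)=\sum_{t\in\F_p\setminus\{0\}}e_{y+tu}$, indexed by $\F_p^s$. A \emph{code vector} of $x$ is
\[
v=\sum_p\ell_p(x_1,u_{p,1})\otimes\dots\otimes\ell_p(x_d,u_{p,d})\in\Z^\Sigma,
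\]
where all directions $u_{p,i}\in\F_p^s$ are uniform and independent. The \emph{null vectors} are
\[
e_{a_1}\otimes\dots\otimes e_{a_{i-1}}\otimes\big(\ell_p(y,u')-\ell_p(y,u)\big)\otimes e_{a_{i+1}}\otimes\dots\otimes e_{a_d},
\]
one for each choice of $p$, $i$, $y\in\Gamma$ and $u,u',a_j\in\F_p^s$ $(j\ne i)$.

A user with input $x$ sends two independent parts.
\begin{enumerate}
\item The \emph{data part} is empty with probability $\theta$. Otherwise it is a code vector of $x$ together with $l$ independent probes, where $l\in\{0,\dots,L\}$ has probability $w_l\propto e^{m\eta l}$.
\item The \emph{noise part} is chosen so that all users together send:
\begin{itemize}
\item for each category, $\Geo(\alpha)$ fresh code vectors and $\Geo(\alpha)$ fresh negated code vectors;
\item for each null vector, $\Geo(\eta)$ copies of it;
\item for each counter $\sigma$, $F_\sigma\sim\Geo(\eta)$ pairs on $\sigma$.
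\end{itemize}
These geometric counts are independent, and each user draws an $n$-share of each. Vectors are sent separately, without cancelling messages between them.
\end{enumerate}

\subsection{Shuffling and Reporting}
In DS, let $N_i$ be the number of copies of $i$ in the view. The report is $U=\sum_i2^i(N_i-5Mn)$, which equals the sum of the users' coordinates $c_0$. The map $c\mapsto(c_i-2c_{i+1})_i$ is a linear bijection of $\Z^{r+1}$. Hence the view is equivalent to the sum of the users' vectors $c$.

In LS, let $z_\sigma$ be the number of messages $(\sigma,+)$ minus the number of messages $(\sigma,-)$. For $y\in\Gamma$, let $\chi_y$ be the polynomial over $\F_p$, of degree below $H$ in each of its $s$ variables, that is $1$ at $y$ and $0$ on the rest of $\Gamma$. For each category $x$ and each prime $p$, the analyst computes
\[
f_{p,x}(z)=(-1)^d\sum_{a\in(\F_p^s)^d}z_a\prod_{i=1}^d\chi_{x_i}(a_i)\in\F_p.
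\]
The report for $x$ is the integer of least absolute value with these residues.

\textbf{Example 2:} Take $p=5$, $s=H=2$, $d=1$ and $x=(1,0)$, so that $\chi_x(X,Y)=X(1-Y)$. The direction $(1,2)$ gives the counters $(2,2),(3,4),(4,1),(0,3)$. The values of $\chi_x$ there sum to $-1$ modulo $5$. So this user adds $1$ to $f_{5,x}$ without touching the counter $x$.

\section{Privacy}\label{privacy}
In this section a product of measures means their convolution, and inequalities between measures are pointwise. Convolution with a nonnegative measure preserves such inequalities. We write $e^{\pm a}$ for a factor in $[e^{-a},e^a]$.

\begin{theorem}[Digit Shuffling: DS]\label{dsp}
DS is $\epsilon$-DP.
\end{theorem}

\begin{proof}
Fix two inputs $x,x'$.

\emph{Step 1: one digit.} We show that for both parities $b$ and all $|\tau|\le T$,
\begin{equation}\label{mgf}
\E_{j\sim G_b}\,e^{\tau j}=\exp\big(\Lambda\tau^2/2\pm e^{-\Lambda}\big).
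\end{equation}
For real $\mu$, Poisson summation gives
\[
\sum_{j\equiv b\bmod2}e^{-(j-\mu)^2/(2\Lambda)}=\sqrt{\frac{\pi\Lambda}2}\Big(1+2\sum_{k\ge1}e^{-\pi^2\Lambda k^2/2}\cos\big(\pi k(\mu-b)\big)\Big).
\]
The last bracket is within $3e^{-4\Lambda}$ of $1$. If $|\mu|\le\Lambda T$, the terms with $|j|>M$ have $|j-\mu|>2\Lambda+1$. Their sum is at most $2\int_{2\Lambda}^\infty e^{-y^2/(2\Lambda)}dy\le e^{-2\Lambda}$. So the sum $S_b(\mu)$ restricted to $|j|\le M$ equals $\sqrt{\pi\Lambda/2}$ up to relative error $2e^{-2\Lambda}$. The left side of \eqref{mgf} is $e^{\Lambda\tau^2/2}S_b(\Lambda\tau)/S_b(0)$. Since $\Lambda\ge4$, the claim follows.

\emph{Step 2: the sum alone.} Let $Z$ be a sum of $K$ independent copies of $\xi$, and let $u$ be the uniform integer of branch (b). Define
\[
q_x(U)=(1-2\theta)\Pr[x+Z=U]+\theta\Pr[u+Z=U].
\]
We show that
\begin{equation}\label{q}
q_x(U)\le e^{\epsilon_0}q_{x'}(U)\quad\text{for all }U\in\Z.
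\end{equation}
If $U\notin[-KR,KR+\Delta]$, the first term vanishes for both inputs and \eqref{q} is clear. Otherwise $U-Z$ always lies in the range of $u$, so the second term is at least $n^{-9}$ by \eqref{par}.

Without truncation, $Z$ would be a difference of two $\Geo(\epsilon_0/\Delta)$ variables. Truncation occurs only if one of them exceeds $R$, which has probability at most $2n^{-10}$. Comparing with $\DLap(\epsilon_0/\Delta)$ gives
\[
\Pr[x+Z=U]\le e^{\epsilon_0}\Pr[x'+Z=U]+8n^{-10}.
\]
Since $(e^{\epsilon_0}-1)n^{-9}\ge8n^{-10}$, this proves \eqref{q}.

\emph{Step 3: one user, $K$ helpers and all the coins.} Let $\ms R_x$ be the law of the data vector and $\ms X$ the law of $\Enc(\xi)$. Let $\Phi$ be the law of the sum of all $n$ coin vectors. We show that
\begin{equation}\label{core}
\ms R_x\ms X^K\Phi\le e^{\epsilon_0+4\gamma}\,\ms R_{x'}\ms X^K\Phi.
\end{equation}
Fix a point $(U,W_1,\dots,W_r)$. Let $C$ have law $\ms R_x\ms X^K$, and let $\phi$ be the mass function of $\mathrm{Bin}(n,1/2)$ on $\Z$. The left side of \eqref{core} at this point is
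\begin{equation}\label{mass}
\E\Big[\mathbf 1\{C_0=U\}\prod_{i=1}^r\phi(W_i-C_i)\Big]=A_x+A'+A'',
\end{equation}
where the three terms are the contributions of branches (a), (b) and (c). Only $A_x$ depends on the input. Put $a_i=W_i-2^{-i}U$ and $D=(K+2)M$. By \eqref{carry}, on the event $C_0=U$ each $W_i-C_i$ is within $D$ of $a_i$, in every branch.

\emph{Case 1: every $a_i$ lies in $[ne^{-T},n-ne^{-T}]$.} Let $t_i=\ln((n-a_i)/a_i)$, so that $|t_i|\le T$. For integers $v$ within $D$ of $a_i$,
\[
\ln\frac{\phi(v+1)}{\phi(v)}=\ln\frac{n-v}{v+1}=t_i+O(De^T/n).
\]
We have $D^2e^T/n=n^{-1+o(1)}=o(\gamma/r)$. So there is $\kappa_i>0$, depending only on the fixed point, such that $\phi(v)=\kappa_ie^{t_i(v-a_i)\pm\gamma/r}$ for all these $v$.

In branches (a) and (b), $C$ is a sum of $K+1$ encodings. Write $j_l^{(h)}$, $0\le h\le K$, for their digits. When $C_0=U$, \eqref{carry} gives
\[
\sum_{i=1}^rt_i(W_i-C_i-a_i)=\sum_{h=0}^K\sum_{l=0}^{r-1}\tau_lj_l^{(h)},\qquad \tau_l=\sum_{i=l+1}^r2^{l-i}t_i\in[-T,T].
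\]
Condition on the $K+1$ encoded integers, which determine $C_0$. Given all earlier digits, each digit has law $G_0$ or $G_1$. We may therefore apply \eqref{mgf} to the digits one at a time, from last to first. The total error in the exponent is at most $(K+1)re^{-\Lambda}=\gamma$. Hence
\[
A_x+A'=e^{\pm2\gamma}\,q_x(U)\,\exp\Big(\frac{(K+1)\Lambda}2\sum_l\tau_l^2\Big)\prod_i\kappa_i.
\]
The same formula holds for $x'$, so \eqref{q} gives \eqref{core} at this point.

\emph{Case 2: some $a_i<ne^{-T}$.} For every integer $v\le a_i+D$ we have $\phi(v+1)\ge(e^T/4)\phi(v)$. This is trivial for $v<0$. Otherwise it follows from $v+1\le2ne^{-T}$ and $n-v\ge n/2$. So, by \eqref{par}, subtracting $Me_i$ from an outcome of branch (a) multiplies the integrand of \eqref{mass} by at least $n^9$. Branch (c) is taken with the choice $\Enc(x)-Me_i$ with probability $\theta/(2r(\Delta+1))$. Therefore
\[
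A''\ge\frac{\theta n^9}{2r(\Delta+1)}A_x\ge A_x/\gamma,
\]
and $A_x+A'+A''\le(1+\gamma)(A_{x'}+A'+A'')$. The case $a_i>n-ne^{-T}$ is symmetric, using $\phi(v)=\phi(n-v)$ and $\Enc(x)+Me_i$. This proves \eqref{core}.

\emph{Step 4: all users.} Let $\ms E$ be the law of $\Enc(0)$, and let $b_h$ be the probability that there are exactly $h$ helpers. The sum of the noise vectors has law $\sum_hb_h\ms X^h\ms E^{n-h}$. Write it as $\ms Y+\ms Y'$, where $\ms Y$ collects the terms with $h\ge K$.

The number of helpers is binomial with mean $(1+\rho/4)K$. Chernoff's bound gives $\sum_{h<K}b_h\le e^{-\rho^2K/40}\le(\gamma/\Delta)^6$. With Markov's inequality this gives $\sum_{K\le h\le2K}b_h\ge1/4$.

Let $\nu=\Pr[\xi=0]$. Then $\ms X\ge\nu\ms E$ and $\nu^K\ge(1-e^{-\epsilon_0/\Delta})^2\ge(\gamma/\Delta)^2$. So for $h<K\le h'\le2K$,
\[
\ms X^h\ms E^{n-h}\le(\Delta/\gamma)^4\,\ms X^{h'}\ms E^{n-h'}.
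\]
Averaging over $h'$ with weights $b_{h'}$ and summing over $h$ with weights $b_h$ gives $\ms Y'\le4(\gamma/\Delta)^2\ms Y\le\gamma\ms Y$. Every term of $\ms Y$ has the factor $\ms X^K$, so \eqref{core} yields
\[
\ms R_x(\ms Y+\ms Y')\Phi\le(1+\gamma)\ms R_x\ms Y\Phi\le e^{\epsilon_0+5\gamma}\,\ms R_{x'}(\ms Y+\ms Y')\Phi.
\]
Convolve with the laws of the other users' data vectors. Since $\epsilon_0+5\gamma\le\epsilon$, the theorem follows.
\end{proof}

The next theorem gives the same budget for one-hot encoded data.

\begin{theorem}[Line Shuffling: LS]\label{lsp}
LS is $\epsilon$-DP.
\end{theorem}

\begin{proof}
\emph{Step 1: turning two code vectors into pairs.} Let $v,v'$ be independent code vectors of a category $x$. For a prime $p$, write their components as $\ell_1\otimes\dots\otimes\ell_d$ and $\ell'_1\otimes\dots\otimes\ell'_d$. Consider the hybrids
\[
\ell'_1\otimes\dots\otimes\ell'_i\otimes\ell_{i+1}\otimes\dots\otimes\ell_d,\qquad 0\le i\le d.
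\]
Take hybrid $i$ minus hybrid $i-1$, and expand every factor except the $i$th into unit vectors. This writes the difference as a sum of $(p-1)^{d-1}$ null vectors, each supported within the union of the supports of the two hybrids. Summing over $i$ and $p$ gives $v'-v=b_1+\dots+b_q$, with null vectors $b_j$ and $q\le m$.

Sending $v,-v',b_1,\dots,b_q$ takes at most $\sum_p2(d+1)p^d\le m$ messages. These vectors sum to zero, so the messages form exactly $g_\sigma$ pairs on each counter $\sigma$, for some $g_\sigma\le m$. If $g_\sigma>0$, then $\sigma$ lies in the support of a hybrid. Each hybrid is a sum of $(p-1)^d$ unit vectors, each placed at a uniform point of $(\F_p^s)^d$. Since $\pi(\sigma)\ge p^{-sd}/P$,
\begin{equation}\label{smooth}
\Pr[g_\sigma>0]\le(d+1)p^dp^{-sd}\le m\,\pi(\sigma).
\end{equation}

\emph{Step 2: moving messages in and out of the noise.} All measures below are on multisets of messages. Let $\ms N$ be the law of the total noise. For an event $\mathcal E$, let $\ms N[\mathcal E]$ give each multiset the probability that the noise equals it and $\mathcal E$ occurs. Let $\ms D_x$, $\ms D_x^-$ and $\ms T$ be the laws of a code vector of $x$, a negated code vector of $x$, and a probe.

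Suppose that the noise includes $G\sim\Geo(a)$ independent bundles of law $\ms A$. Then $\ms N$ has the factor $(1-e^{-a})\sum_ge^{-ag}\ms A^g$, and so
\begin{equation}\label{shift}
\ms A^l\ms N=e^{al}\,\ms N[G\ge l]\le e^{al}\,\ms N.
\end{equation}
By independence, this can be applied to several kinds of bundle at once. In particular
\begin{equation}\label{absorb}
\ms D_x\ms N\le e^\alpha\ms N,\qquad \ms D_x^-\ms N\le e^\alpha\ms N,
\end{equation}
and
\begin{equation}\label{low}
\ms N_{\rm low}:=\sum_\sigma\pi(\sigma)\,\ms N[F_\sigma<m]=\ms N-e^{-m\eta}\,\ms T\ms N.
\end{equation}

Write $\langle z\rangle$ for the point mass at the messages of a vector $z$. Fix the directions of $v,v'$ in Step 1. Apply \eqref{shift} first to the null vectors and then to the pairs:
\begin{align*}
e^{m\eta}\langle v\rangle\langle-v'\rangle\ms N
&\ge\langle v\rangle\langle-v'\rangle\langle b_1\rangle\cdots\langle b_q\rangle\ms N\\
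&\ge\ms N[F_\sigma\ge g_\sigma\text{ for all }\sigma]
\ \ge\ \ms N-\sum_{\sigma:\,g_\sigma>0}\ms N[F_\sigma<m].
\end{align*}
Averaging over the directions and using \eqref{smooth} gives $e^{m\eta}\ms D_x\ms D_x^-\ms N\ge\ms N-m\ms N_{\rm low}$. By \eqref{absorb} and $m\eta\le\gamma$,
\begin{equation}\label{create}
e^{\alpha+\gamma}\,\ms D_x\ms N\ge\ms N-m\ms N_{\rm low}.
\end{equation}

\emph{Step 3: the probes control the last term.} Let $\ms W=\sum_{l=0}^Lw_l\ms T^l$. We have $w_{l-1}=e^{-m\eta}w_l$ and $w_0\le e^{-m\eta L}\le\gamma\theta/m$. Multiply \eqref{low} by $\ms W$ and drop the negative term containing $\ms T^{L+1}$:
\[
\ms W\ms N_{\rm low}\le w_0\ms N+\sum_{l=1}^L(w_l-e^{-m\eta}w_{l-1})\ms T^l\ms N\le\frac{\gamma\theta}m\ms N+2m\eta\,\ms W\ms N.
\]
Since $m^2\eta=\gamma$, \eqref{create} now gives
\begin{equation}\label{final}
e^{\alpha+\gamma}\,\ms D_x\ms W\ms N\ge(1-2\gamma)\ms W\ms N-\gamma\theta\,\ms N.
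\end{equation}

\emph{Step 4: comparing inputs.} One user's data part and the total noise together have law $\ms P_x=(1-\theta)\ms D_x\ms W\ms N+\theta\ms N$. Let $\ms P=(1-\theta)\ms W\ms N+\theta\ms N$, which does not depend on $x$. By \eqref{absorb}, $\ms P_x\le e^\alpha\ms P$. By \eqref{final}, for any $x'$,
\[
e^{\alpha+\gamma}\ms P_{x'}\ge(1-\theta)(1-2\gamma)\ms W\ms N+(1-\gamma)\theta\ms N\ge(1-2\gamma)\ms P.
\]
Hence $\ms P_x\le e^{2\alpha+4\gamma}\ms P_{x'}\le e^\epsilon\ms P_{x'}$. Convolving with the laws of the other users' data parts completes the proof.
\end{proof}

\section{Utility}\label{utility}
For a sum, the loss is the squared difference between the report and the true value. The \emph{risk} is the largest expected loss over all databases. A curator who uses the discrete Laplace mechanism on inputs in $\{0,\dots,\Delta\}$ has risk $V(\epsilon/\Delta)$. We bound the error and the communication of both protocols, and then show how much communication a small risk requires.

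\begin{theorem}[Utility of DS]\label{dsu}
DS has risk at most $(1+\rho)V(\epsilon/\Delta)$. Each user always sends $O\big((\lambda+\log\Delta)\sqrt{\lambda\log n}\big)$ messages, from an alphabet of size $O(\lambda+\log\Delta)$. Inputs in $[0,1]$ can be summed with $\epsilon$-DP, risk at most $2(1+\rho)/\epsilon^2$, and $O(\lambda^{1/2}\log^{3/2}n)$ messages of $O(\log\log n)$ bits per user.
\end{theorem}

\begin{proof}
A user sends at most $10M(r+1)$ messages from $\{0,\dots,r\}$, which is the stated cost.

The report is the sum of the integers encoded in all data and noise vectors. The noise integers are independent and symmetric, and truncation does not increase their variance. So their sum has second moment at most $(1+\rho/4)V(\epsilon_0/\Delta)$. For $0<a\le1$ we have $-aV'(a)/V(a)=a\coth(a/2)\le2.2$. Thus
\[
V(\epsilon_0/\Delta)\le(1-\rho/10)^{-2.2}\,V(\epsilon/\Delta)\le(1+0.27\rho)V(\epsilon/\Delta).
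\]
Each data integer differs from its input with probability at most $2\theta$, and by at most $n^2$. The triangle inequality in $L^2$ bounds the square root of the risk by
\[
\sqrt{(1+0.6\rho)V(\epsilon/\Delta)}+n^3\sqrt{2\theta}.
\]
The last term is $\sqrt{2/n}$ and $V(\epsilon/\Delta)>1$, so the first claim follows.

For a real input $x$, take $\Delta=n$, round $nx$ to an adjacent integer without bias, and divide the report by $n$. The privacy bound holds for every two integer inputs, hence for mixtures of them. Rounding adds at most $1/(2\sqrt n)$ to the square root of the risk, and $V(\epsilon/n)/n^2\le2/\epsilon^2$. The same estimate gives the last claim.
\end{proof}

\begin{theorem}[Utility of LS]\label{lsu}
Let $B=O(n)$. The report of LS is within total variation distance $2n^{-6}$ of the true histogram plus independent $\DLap(\epsilon_0/2)$ noise in each category. After clipping to $[0,n]$, its expected $\ell_\infty$ error is $O(\epsilon^{-1}\log(2B))$. The parameters can be chosen so that messages have $O(\log n)$ bits and the expected number sent by each user is at most
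\begin{enumerate}
\item[(i)] $\epsilon^{-1}(\log n)^{O(1/\kappa^2)}$, if $B\le n^{1-\kappa}$ for a fixed $\kappa\in(0,1)$;
\item[(ii)] $\epsilon^{-1}\exp\big(O((\log n)^{2/3}(\log\log n)^{1/3})\big)$, in general.
\end{enumerate}
\end{theorem}

\begin{proof}
The values of a univariate polynomial of degree at most $p-2$ sum to zero over $\F_p$. For $y,y'\in\Gamma$, the polynomial $t\mapsto\chi_{y'}(y+tu)$ has degree at most $s(H-1)\le p-2$. Therefore
\[
\sum_{t\ne0}\chi_{y'}(y+tu)=-\mathbf 1\{y=y'\}\quad\text{in }\F_p,\text{ for every }u.
\]
It follows that $f_{p,x}$ equals $1$ on code vectors of $x$. It equals $0$ on code vectors of other categories and on null vectors. Pairs do not affect $z$.

Except with probability at most $n\theta=n^{-6}$, no data part is empty. The analyst then has the residues of the true counts plus independent $\DLap(\alpha)$ variables. By the prime number theorem, $\prod_pp=e^{(1+o(1))P}\ge n^4$. The probability that some noise value exceeds $n^2$ in absolute value is at most $2Be^{-\alpha n^2}\le n^{-6}$. Outside these two events, the Chinese remainder theorem recovers the noisy counts exactly. The $\ell_\infty$ bound follows from a union bound on the Laplace tails.

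A data part has at most $m+2mL=O(m^3/\epsilon)$ messages, because $m\ge\ln n$. The numbers of categories, counters and null vectors are each at most $m(2P)^{s(d+2)}$. Each noise bundle has at most $m$ messages, and each geometric count has mean $O(m^2/\epsilon)$. So the expected number of messages per user is
\begin{equation}\label{cost}
O\Big(\frac{m^4}{\epsilon}\Big(1+\frac{(2P)^{s(d+2)}}n\Big)\Big).
\end{equation}

For (i), take $d=\lceil4/\kappa\rceil$, $H=\lceil(\ln n)^d\rceil$ and $s=\lceil(1-\kappa)\ln n/(d\ln H)\rceil$. Then $B\le H^{sd}\le n^{1-\kappa}H^d$ and $2P\le H\ln n\le H^{1+1/d}$. Since $(1+1/d)(1+2/d)\le1+\kappa$,
\[
(2P)^{s(d+2)}\le(n^{1-\kappa}H^d)^{1+\kappa}\le n
\]
for large $n$. Also $m=(\ln n)^{O(d^2)}$, so \eqref{cost} gives (i).

For (ii), take $s=d=\lceil(\ln n/\ln\ln n)^{1/3}\rceil$ and $H=\lceil2n^{1/d^2}\rceil$. Then $H^{sd}\ge2^{d^2}n\ge B$ and $2P\le6d\,n^{1/d^2}$. Both $m$ and $(2P)^{s(d+2)}/n$ are at most $\exp(O(d^2\ln d+d^{-1}\ln n))$, which gives (ii). In both cases $P\ge5\ln n$ and $\log|\Sigma|=O(\log n)$.
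\end{proof}

\begin{theorem}[Lower bound in expectation]\label{lb}
Consider any private-coin $\epsilon$-DP shuffle protocol for counting, with $\epsilon\le1$ and an alphabet of size $k$. Suppose that on either input a user sends at most $\bar m>0$ messages in expectation. Then the risk is at least
\[
\frac n{20}\,(100k)^{-21\lceil2\bar m\rceil^2}.
\]
If the risk is at most $n^{1-c}$ for a fixed $c>0$, then $\bar m^2\log(2k)=\Omega(\log n)$. In particular, the expected cost $\bar m\max\{1,\log_2k\}$ in bits is $\Omega(\sqrt{\log n})$.
\end{theorem}

\begin{proof}
Let $P_0,P_1$ be the laws of one user's vector of message counts $y\in\Z_{\ge0}^k$ on the two inputs. Put $\mu=P_0+P_1$, $q=\lceil2\bar m\rceil$ and $\zeta=\ln(100k)$. Write $|y|$ for the $\ell_1$ norm and $\|y\|$ for the $\ell_2$ norm. Let $y^*$ maximize
\[
\Psi(y)=\ln\mu(y)+\zeta\|y\|^2-20\zeta q|y|\qquad\text{over }|y|\le5q.
\]
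By Markov's inequality, the set $\{|y|\le q\}$ has $\mu$-mass at least $1$. It has at most $(k+1)^q\le e^{\zeta q}$ points. Hence $\Psi(y^*)\ge-21\zeta q^2$. Since $\|y^*\|^2\le5q|y^*|$, also $\mu(y^*)\ge e^{-21\zeta q^2}$.

Set $t_i=\zeta(2y_i^*-20q)\le-10\zeta q$ and $\omega(y)=\mu(y)e^{t\cdot y}$. Then
\[
\ln\omega(y)=\Psi(y)+\zeta\|y^*\|^2-\zeta\|y-y^*\|^2.
\]
In particular $\omega(y^*)\ge e^{-21\zeta q^2}$. The points $y\ne y^*$ with $|y|\le5q$ have total $\omega$-weight at most $((1+3e^{-\zeta})^k-1)\,\omega(y^*)\le0.031\,\omega(y^*)$. The points with $|y|>5q$ have total weight at most $2e^{-50\zeta q^2}$. Altogether,
\begin{equation}\label{iso}
\sum_{y\ne y^*}\omega(y)\le0.04\,\omega(y^*).
\end{equation}

By privacy, changing this user's input changes $\E\,e^{t\cdot\mathrm{view}}$ by a factor of at most $e$. This expectation factors over the users. Each factor is positive, and it is finite because all $t_i$ are negative. Cancelling the other users' factors gives, for both $b$,
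\[
\sum_yP_b(y)e^{t\cdot y}\ge\frac1{1+e}\sum_y\omega(y)\ge0.26\,\omega(y^*).
\]
With \eqref{iso}, this shows $P_b(y^*)\ge\mu(y^*)/5\ge\beta$, where $\beta=e^{-21\zeta q^2}/5$.

So each user can be simulated by first tossing an independent coin of bias $\beta$ and, on heads, sending $y^*$ whatever the input. Draw the inputs uniformly and independently. Reveal to the analyst all the coins, all messages, and the inputs of the users with tails. The inputs of the users with heads are still independent fair bits. The conditional variance of the count therefore has mean $\beta n/4$, which is the stated bound on the risk.

If $\bar m\le1/2$, the empty multiset has probability at least $1/2$ on both inputs, and the same argument gives risk at least $n/8$. So risk $n^{1-c}$ forces $\bar m>1/2$, and hence $q\le4\bar m$. The remaining claims follow.
\end{proof}

Table \ref{symbol} lists the main symbols.

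\begin{table}[htbp]
\caption{Symbols}\label{symbol}
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Description}\\ \hline
$n,\ \epsilon,\ \rho$&Number of users, privacy budget, relative excess risk\\ \hline
$\lambda$&$\ln(\epsilon^{-1}\ln n)$\\ \hline
$\gamma,\ \theta$&Privacy slack, probability of a rare branch\\ \hline
$\Delta,\ B$&Largest input in DS, number of categories in LS\\ \hline
$K,\ R$&Number of noise shares and their truncation point in DS\\ \hline
$r,\ M,\ \Lambda$&Number, range and variance parameter of the random digits\\ \hline
$s,\ d,\ H,\ P$&Dimension, tensor power, grid side and size of the primes in LS\\ \hline
$m,\ L$&Pairs in a probe, largest number of probes\\ \hline
\end{tabular}
\end{table}

\section{Result and Discussion}\label{results}
Table \ref{compare} compares the numbers of messages. The earlier counting protocols send one-bit messages, while DS sends messages of $O(\log\lambda)$ bits, so the improvement also holds in total bits.

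\begin{table}[htbp]
\caption{Messages per user under pure $\epsilon$-DP}\label{compare}
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Task}&\textbf{Previous \cite{gkm}, expected}&\textbf{This paper}\\ \hline
Counting&$O(\epsilon^{-1}\log n)$&$O(\lambda^{3/2}\sqrt{\log n})$, worst case\\ \hline
Real summation&$O(\epsilon^{-1}\log^3n)$&$O(\lambda^{1/2}\log^{3/2}n)$, worst case\\ \hline
Histogram, $B\le n^{1-\kappa}$&$O(\epsilon^{-1}B\log n)$&$\epsilon^{-1}(\log n)^{O(1/\kappa^2)}$, expected\\ \hline
Histogram, $B=O(n)$&$O(\epsilon^{-1}B\log n)$&$\epsilon^{-1}n^{o(1)}$, expected\\ \hline
\end{tabular}
\end{table}

For constant $\epsilon\le1$, DS counts with constant risk using $O(\sqrt{\log n}\,(\log\log n)^2)$ bits in the worst case. By Theorem \ref{lb}, even risk $n^{0.99}$ needs $\Omega(\sqrt{\log n})$ bits in expectation. The cost of accurate pure counting is therefore $(\log n)^{1/2+o(1)}$ under either measure. Of the two bounds in \cite{ggk}, the lower one has the right exponent. The dependence on $\epsilon$ also improves: at $\epsilon=n^{-1/2}$, the number of messages falls from $O(\sqrt n\log n)$ to $O(\log^2n)$.

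These results are asymptotic, and the constants are large. As in \cite{ggk,gkm}, all users are assumed to follow the protocol and to sample the stated distributions exactly.

\section{Future Scope and Conclusion}
Two gaps remain. For counting with constant $\epsilon$, the upper and lower bounds differ by a power of $\log\log n$. For histograms with $B=\Theta(n)$ and constant $\epsilon$, we obtain $n^{o(1)}$ messages, which falls short of the polylogarithmic bound asked for in \cite{gkm}. By \eqref{cost}, the obstacle is the number of counters and null vectors in the code. A worst-case version of LS is also open.

To summarize, shuffling can give pure differential privacy with nearly the accuracy of a trusted curator at a much lower cost than was known. About $\sqrt{\log n}$ bits per user are necessary and sufficient for a count, and polylogarithmically many suffice for one-hot encoded data with up to $n^{1-\Omega(1)}$ categories.

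\end{document}
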